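\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Acceleration Without an Inner Product:\\ A Martingale Characterization for Quadratics in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated methods rely on a gradient correction, which needs an inner product.
The usual substitute, a strongly convex prox-function, gives no dimension-free acceleration in $\ell_p$ or Schatten-$p$ norms with $p>2$.
We determine when acceleration is possible for quadratics.
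To every finite-dimensional normed space $X$ we attach a constant $K_T(X)$, defined by a martingale inequality.
We prove that the minimax error of deterministic methods with $T$ gradient queries on $L_2(X)$ is $K_T(X)^2LR^2/T^2$, up to universal constants, and that the upper bound holds on $X$ itself.
The same constant governs gradient norm minimization.
It is bounded by the UMD constant of $X$, and the corresponding methods are momentum schemes in which a Burkholder function replaces the mirror map.
We obtain the rate $1/T^2$ and the complexity $\sqrt\kappa\log(1/\epsilon)$ in every $\ell_p$ norm with $p\ge2$, with universal constants, and in the corresponding Schatten norms up to logarithms.
These guarantees extend to all objectives with an unknown quadratic majorant.
In contrast, we construct norms in which strongly convex quadratics require $\Omega(\kappa\log(1/\epsilon))$ queries.
\end{abstract}

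\section{Introduction}

This paper concerns the problem
\begin{align}\label{eq:min}
\min_{x\in X} f(x),
\end{align}
where $(X,\|\cdot\|)$ is a finite-dimensional normed space with dual $(X^*,\|\cdot\|_*)$.
The norm is known, and $f$ is accessed through its values and gradients.
We assume that $f$ has a minimizer $x^*$ and write $f^*=f(x^*)$.
Let $\mathcal F_L$ be the class of convex functions whose gradient is $L$-Lipschitz from $X$ to $X^*$, and let $\mathcal Q_L\subset\mathcal F_L$ be the subclass of quadratics.
If $f$ is also $\mu$-strongly convex in $\|\cdot\|$, we set $\kappa=L/\mu$.

In a Euclidean space, momentum methods reach an error $\mathcal O(LR^2/T^2)$ after $T$ queries when $\|x^*\|\le R$.
Under strong convexity they need $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ queries.
Both bounds are optimal, and quadratics are already the hardest instances \citep{nemirovsky92,nesterov04}.
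High-resolution ODEs attribute this speed to a \emph{gradient correction} \citep{shi22}.
\citet{maskan25} derived the correction from an external force proportional to $\frac{d}{dt}\nabla f$, and showed that the scheme
\begin{align}\label{eq:GM2}\tag{GM2}
\left\{~~\begin{aligned}
x_{k+1}-x_k&=-m\sqrt s\,\nabla f(x_k)-n\sqrt s\,(x_{k+1}-v_k),\\
v_{k+1}-v_k&=-p\sqrt s\,\nabla f(x_{k+1})-q\sqrt s\,(v_k-x_{k+1})
\end{aligned}\right.
\end{align}
contains the heavy-ball, Nesterov, triple momentum and quasi-hyperbolic methods.
The scheme adds gradients to points, so it requires an inner product.
They left the non-Euclidean case as an open direction.

The established route to other norms uses a prox-function that is strongly convex in $\|\cdot\|$ and small on the unit ball \citep{nesterov05}.
Recent continuous-time treatments also start from a mirror map \citep{chen26,wang26}.
For $\ell_p$ and Schatten-$p$ norms with $p>2$, no such prox-function exists with dimension-free constants.
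The available rate drops to $T^{-1-2/p}$ \citep{nn85,agj18}, which becomes $\kappa^{p/(p+2)}\log(1/\epsilon)$ queries after restarting.
For the maximum and spectral norms, this is the speed of steepest descent.
\citet{gn15} proved that $T^{-1-2/p}$ is optimal over the unit ball for $\mathcal F_L$, up to logarithms.
Their hard instances, however, are smoothed maxima of affine functions rather than quadratics.
Later work treats objectives with an explicit regularizer \citep{dg21} and mismatched norms \citep{loginov26}.

This leaves two questions.
In which norms can quadratics be minimized at the accelerated rate?
And what takes the place of the gradient correction when there is neither an inner product nor a good prox-function?

Our main result answers the first question (see Section~\ref{sec:main}).
We define a constant $K_T(X)$ by comparing a martingale in $X^*$ with certain of its transforms, and we prove
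\begin{align*}
\frac1{24}\,K_T(X)^2\,\frac{LR^2}{T^2}\;\le\;\text{minimax error on }\mathcal Q_L\;\le\;640\,K_T(X)^2\,\frac{LR^2}{T^2}
\end{align*}
for every $X$ and every $T$.
Here the error is that of deterministic methods on $L_2(X)=L_2([0,1];X)$, the high-dimensional version of $X$.
The upper bound also holds on $X$.
The constant $K_T(X)$ is bounded when a good prox-function exists.
It is also bounded when $X$ has \emph{unconditional martingale differences} (UMD), a property that holds for $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$.

The upper bound answers the second question.
In a UMD space, the method is a semi-implicit step as in \eqref{eq:GM2}.
Its auxiliary point depends on the sum of the gradients and on a signed sum of gradient differences, and the two are combined by a Burkholder function.
The method applies to the larger class $\mathcal M_L$ of convex differentiable functions satisfying
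\begin{align}\label{eq:major}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12|A(y-x)|^2\qquad\text{for all }x,y,
\end{align}
for some \emph{unknown} operator $A$ from $X$ to a Hilbert space with $\|A\|^2\le L$.
Throughout, $|\cdot|$ denotes a Hilbert norm.
We have $\mathcal Q_L\subset\mathcal M_L\subset\mathcal F_L$, and $\mathcal M_L$ contains generalized linear models with smooth convex losses, such as logistic regression.

For strongly convex functions, we deduce $\sqrt\kappa$ complexity in $\ell_p$ and Schatten-$p$ norms, and we construct norms in which no method improves on the order of steepest descent, even for quadratics (see Section~\ref{sec:sc}).
Finally, we characterize the complexity of making the gradient of a quadratic small, and we show that the logarithmic factor in the $\ell_1$ geometry is necessary (see Section~\ref{sec:cvx}).

\section{Gradient Corrections and Martingale Inequalities}\label{sec:main}

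In this section, $E$ stands for either $X$ or $L_2(X)$.
Both spaces are reflexive.
A \emph{difference sequence} $d=(d_1,\dots,d_N)$ consists of random vectors on a finite probability space with a filtration $\mathcal A_0\subset\dots\subset\mathcal A_N$, such that $d_k$ is $\mathcal A_k$-measurable and $\E[d_k\mid\mathcal A_{k-1}]=0$.

A \emph{multiplier} is a random vector $c=(c_0,\dots,c_N)$ with $\E c_k^2\le1$ for all $k$.
It is always independent of $d$.
For $g=(g_1,\dots,g_N)\in(E^*)^N$, put
\begin{align}\label{eq:Q}
Q_c(g)=\E_c\Big\|\sum_{k=1}^N(c_k-c_{k-1})g_k\Big\|_*^2
=\E_c\Big\|\sum_{k=0}^Nc_k(g_k-g_{k+1})\Big\|_*^2,
\end{align}
where $g_0=g_{N+1}=0$.
When the $g_k$ are gradients, $Q_c$ measures an accumulated gradient correction.
We define $K_N(X)$ as the least $K$ such that every difference sequence of length $N$ in $X^*$ satisfies
\begin{align}\label{eq:K}
\E\Big\|\sum_{k=1}^Nd_k\Big\|_*^2\le K^2\sup_c\,\E\,Q_c(d).
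\end{align}

The following observation motivates \eqref{eq:K}; the proofs do not use it.
Draw a quadratic at random and always query the minimizer of its conditional expectation.
The observed gradients are then martingale differences.
As in the conjugate gradient method, the steps are conjugate on average, which bounds the right side of \eqref{eq:K} in terms of the initial gap.
Slow progress, on the other hand, forces the left side to be large.

Recall that the UMD constant of $X^*$, which equals that of $X$, is the least $u$ such that $\E\|\sum d_k\|_*^2\le u^2\,\E\|\sum\theta_kd_k\|_*^2$ for all difference sequences and all signs $\theta_k$.
Its martingale type~2 constant is the least $\tau$ such that $\E\|\sum d_k\|_*^2\le\tau^2\sum\E\|d_k\|_*^2$.
The latter is the quantity controlled by strongly convex prox-functions \citep{pisier16,sst11}.

\begin{proposition}\label{prop:basic}
The sequence $K_N(X)$ is nondecreasing, and $\frac12\le K_N(X)\le\min\{u/2,\ \tau,\ \sqrt N\}$.
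\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Appending a zero to $d$ changes neither side of \eqref{eq:K}, and $K_1=\frac12$.
The multiplier $c_k=(-1)^k$ gives $Q_c(d)=4\|\sum(-1)^kd_k\|_*^2$, hence $K_N\le u/2$.
Next, let $J$ be uniform on $\{1,\dots,N\}$ and $c_k=\sqrt N\,\mathbf 1_{\{k=J\}}$.
By the conditional Jensen inequality,
\[
\E\,Q_c(d)=\sum_{k=1}^N\E\|d_k-d_{k+1}\|_*^2\ge\sum_{k=1}^N\E\|d_k\|_*^2 .
\]
This gives $K_N\le\tau$ and, by the triangle inequality, $K_N\le\sqrt N$.
\end{proof}

\subsection{Momentum Methods in Normed Spaces}

Our methods are built from a single multiplier $c$ and a constant $C$ such that
\begin{align}\label{eq:star}
\E\Big\|\sum_{k=1}^Nd_k\Big\|_*\le C\big(\E\,Q_c(d)\big)^{1/2}\qquad\text{for every difference sequence $d$ in $E^*$.}
\end{align}

\begin{lemma}\label{lem:path}
(a) There is a multiplier for which \eqref{eq:star} holds with $C=K_N(X)$, on both $X$ and $L_2(X)$.\\
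(b) Assume \eqref{eq:star} and let $\lambda,R>0$.
There are points $v_k=v_k(g_1,\dots,g_{k-1})\in E$ such that every $g\in(E^*)^N$ satisfies
\begin{align}\label{eq:path}
R\Big\|\sum_{k=1}^Ng_k\Big\|_*+\sum_{k=1}^N\ip{g_k}{v_k}\le\lambda Q_c(g)+\frac{C^2R^2}{4\lambda}.
\end{align}
\end{lemma}

Part (a) is a minimax argument.
Part (b) uses the method of \citet{burkholder86}, which turns martingale inequalities into deterministic ones; see \citep{bn14,rs17}.
Both parts are proved in Appendix~\ref{app:path}.

One multiplier is especially useful.
For even $N$, the \emph{pair multiplier} has $c_{2j}=0$ and $c_{2j-1}=\varepsilon_j$, where the $\varepsilon_j$ are independent uniform signs.
Then
\[
Q_c(g)=\E_\varepsilon\Big\|\sum_{j=1}^{N/2}\varepsilon_j(g_{2j-1}-g_{2j})\Big\|_*^2 .
\]
Let $\beta(X)$ be the least $C$ for which \eqref{eq:star} holds on $X$ with the pair multiplier for all even $N$.
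Clearly $1\le\beta(X)\le u$.

Take $\lambda=N/(80L)$ in Lemma~\ref{lem:path}.
Starting from any $x_0$, for $k=1,\dots,N$ we define $x_k$ by
\begin{align}\label{eq:NM}\tag{NM}
\left\{~~\begin{aligned}
r_k&=-\tfrac{40}{N}(x_k-v_k),\\
v_k&=v_k(g_1,\dots,g_{k-1}),\qquad g_k=\nabla f(x_k).
\end{aligned}\right.
\end{align}
We use two choices of the velocity $r_k$.
The first is $r_k=x_k-x_{k-1}$.
The second is
\begin{align}\label{eq:r}
r_k=(5-\sigma_{k-1})(x_k-x_{k-1})+\sum_{l=1}^{k-1}B_{kl}(x_l-x_k),
\end{align}
where $\sigma_k=\E(c_k-c_0)^2\le4$ and $B_{kl}=\E(c_k-c_{k-1})(c_l-c_{l-1})$.
The coefficient of $x_k$ in \eqref{eq:r} is $5-\E(c_k-c_0)(c_{k-1}-c_0)\ge1$.
In both cases, \eqref{eq:NM} therefore determines $x_k$ explicitly from earlier data.

\begin{theorem}\label{thm:method}
Assume \eqref{eq:star} with $C\ge\frac12$, and let $\|x^*\|\le R$.
Consider either of the following settings:\\
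(a) $f\in\mathcal M_L$, $c$ is the pair multiplier, and $r_k=x_k-x_{k-1}$;\\
(b) $f\in\mathcal Q_L$, $c$ is any multiplier, and $r_k$ is given by \eqref{eq:r}.\\
Then the average $\bar x=\frac1N\sum_{k=1}^Nx_k$ of the iterates of \eqref{eq:NM} satisfies
\begin{align}\label{eq:epoch}
f(\bar x)-f^*\le\frac18\big(f(x_0)-f^*\big)+\frac{20\,C^2LR^2}{N^2}.
\end{align}
If the assumptions hold with the same $C$ for all even $N\le T$, then $T$ queries suffice to find $\hat x$ with
\begin{align}\label{eq:rate}
f(\hat x)-f^*\le\frac{640\,C^2LR^2}{T^2}.
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:method}]
Put $e_k=f(x_k)-f^*$.
The proof rests on an energy inequality for the accumulated correction,
\begin{align}\label{eq:energy}
Q_c(g)\le10Le_0+2L\sum_{k=1}^N\ip{g_k}{r_k}.
\end{align}
In both settings it holds for arbitrary points $x_0,\dots,x_N$; see Appendix~\ref{app:energy}.
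By convexity, \eqref{eq:path} and \eqref{eq:energy},
\begin{align*}
\sum_{k=1}^Ne_k\le\sum_{k=1}^N\ip{g_k}{x_k}+R\Big\|\sum_{k=1}^Ng_k\Big\|_*
\le\sum_{k=1}^N\ip{g_k}{x_k-v_k+2\lambda Lr_k}+10\lambda Le_0+\frac{C^2R^2}{4\lambda}.
\end{align*}
Since $2\lambda L=N/40$, the last sum vanishes by \eqref{eq:NM}.
Dividing by $N$ gives \eqref{eq:epoch}.

Note that \eqref{eq:epoch} places no condition on $\|x_0-x^*\|$.
Start at the origin, where the gap is at most $LR^2/2\le40C^2LR^2$, and run \eqref{eq:NM} with $N=2,4,\dots,2^J$, each time from the previous output.
By induction, the gap after the run of length $2^j$ is at most $40C^2LR^2/4^j$.
The largest $J\ge0$ with $2^{J+1}-2\le T$ satisfies $2^J>T/4$, which gives \eqref{eq:rate}.
\end{proof}

\begin{remark}\label{rem:burk}
In a UMD space, $v_k$ has a concrete form.
There is a function $U$ on $X^*\times X^*$ such that $U(0,0)=0$, $U(y,z)\ge\|y\|_*^2-u^2\|z\|_*^2$, and $g\mapsto U(y+g,z\pm g)$ is concave \citep{burkholder86}.
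For the pair multiplier, put $\theta_k=c_k-c_{k-1}$, $Y_k=\sum_{l\le k}g_l$ and $Z_k=\sum_{l\le k}\theta_lg_l$.
Telescoping $U(Y_k,Z_k)$ shows that \eqref{eq:path} holds with $C=u$ and
\[
v_k=-\frac{\lambda}{u^2}\,\E_\varepsilon\Big[\partial_gU(Y_{k-1}+g,\ Z_{k-1}+\theta_kg)\big|_{g=0}\Big],
\]
where $\partial_g$ denotes a supergradient.
In a Euclidean space, $U=|y|^2-|z|^2$.
Then $v_k=-2\lambda Y_{k-1}$ for odd $k$ and $v_k=-2\lambda(Y_{k-1}+g_{k-1})$ for even $k$.
Thus \eqref{eq:NM} becomes \eqref{eq:GM2} with $q=0$, with the gradient correction applied at every second step.
\end{remark}

\begin{remark}
\citet{frs17} used Burkholder functions to obtain adaptive regret bounds for online learning in UMD spaces.
Setting (a) combines that idea with an online-to-batch conversion of the kind studied by \citet{cutkosky19}.
Setting (b) also uses the symmetry of the Hessian.
This is what allows arbitrary multipliers, and hence a matching lower bound.
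\end{remark}

\subsection{The Complexity of Quadratic Minimization}

Let $\mathcal E_T(E)$ be the minimax value of $f(\hat x)-f^*$.
The infimum is over deterministic methods that make $T$ queries and return an arbitrary point $\hat x$.
The supremum is over $f\in\mathcal Q_L$ on $E$ with a minimizer of norm at most $R$.

\begin{theorem}\label{thm:main}
For every finite-dimensional normed space $X$ and every $T\ge1$,
\begin{align}\label{eq:main}
\frac{K_T(X)^2}{24}\,\frac{LR^2}{T^2}\le\mathcal E_T\big(L_2(X)\big)\le640\,K_T(X)^2\,\frac{LR^2}{T^2}.
\end{align}
The upper bound also holds for $\mathcal E_T(X)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:path}(a), the monotonicity of $K_N$, and Theorem~\ref{thm:method}(b).

For the lower bound, we take a difference sequence that nearly attains $K_T(X)$ and shift it by a uniformly random time.
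The shift has two effects.
Every term acquires the same correlation with one unit vector, and every fixed vector of coefficients becomes a multiplier after normalization.
Viewed as linear functionals $t_1,\dots,t_{2T}$ on $L_2(X)$, the shifted terms then carry the classical tridiagonal instance $\frac12\sum_k(t_k-t_{k+1})^2-bt_1$ with the required constants.
Finally, we embed the filtration in $[0,1]$ one level at a time, so that each query reveals only one new functional.
Appendix~\ref{app:lower} gives the complete proof.
\end{proof}

\begin{remark}
Some enlargement of $X$ is needed in the lower bound, since $\dim X+1$ queries determine any quadratic on $X$.
The passage to $L_2(X)$ does not change the constant in \eqref{eq:K}, by Lemma~\ref{lem:path}(a) and its proof.
For $X=\R$ we have $K_T=\frac12$, and we recover the Hilbert space rate of \citet{nemirovsky92}.
In general, a family of spaces $L_2(X)$ admits the rate $\mathcal O(LR^2/T^2)$ on quadratics if and only if the constants $K_T(X)$ are uniformly bounded.
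\end{remark}

\section{Implications for Strongly Convex Functions}\label{sec:sc}

We first derive linear rates from Theorem~\ref{thm:method}.
We then show that some condition on the norm is indispensable.

\subsection{Accelerated Linear Rates}

\begin{theorem}\label{thm:sc}
Let $f$ be $\mu$-strongly convex on $X$, and let $\Delta\ge f(x_0)-f^*$ be given.
Suppose that either\\
(a) $f\in\mathcal M_L$ and $N\ge11\beta(X)\sqrt\kappa$ is even, or\\
(b) $f\in\mathcal Q_L$ and $N\ge11K_N(X)\sqrt\kappa$.\\
Then \eqref{eq:NM} with restarts finds $\hat x$ with $f(\hat x)-f^*\le\epsilon\Delta$ in $N\lceil\log_2(1/\epsilon)\rceil$ queries.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Translate $x_0$ to the origin.
By strong convexity, we may take $R^2=2\Delta/\mu$.
The right side of \eqref{eq:epoch} is then at most $(\frac18+\frac{40}{121})\Delta<\Delta/2$.
Repeat from $\bar x$ with $\Delta/2$.
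\end{proof}

\subsubsection{New Results for $\ell_p$ and Schatten Norms}

Let $S_p^m$ be a space of matrices with smaller dimension $m\ge2$, equipped with the $\ell_p$ norm of the singular values.

\begin{proposition}\label{prop:lp}
For $2\le p\le\infty$, we have $\beta(\ell_p^d)=\mathcal O(1)$ and $\beta(S_p^m)=\mathcal O(\min\{p,\log m\})$, with universal constants.
\end{proposition}

The proof, which uses classical martingale inequalities, is in Appendix~\ref{app:lp}.
Combining it with Theorem~\ref{thm:sc} gives the next result.

\begin{corollary}\label{cor:sc}
Let $2\le p\le\infty$.
A strongly convex $f\in\mathcal M_L$ can be minimized to relative accuracy $\epsilon$ with $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ queries in $\ell_p^d$, and with $\mathcal O(\min\{p,\log m\}\sqrt\kappa\log(1/\epsilon))$ queries in $S_p^m$.
\end{corollary}

\begin{remark}
Adaptive gradient methods accelerate when the quadratic majorant belongs to a prescribed family, such as the diagonal matrices \citep{env21,xie25}.
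By the little Grothendieck theorem, a majorant on $\ell_\infty^d$ can be replaced by a diagonal one at a constant cost.
Up to logarithms, that case is therefore within reach of those methods.
Theorem~\ref{thm:sc} needs no such family and applies to every UMD norm.
\end{remark}

\subsection{Norms Without Acceleration}

Steepest descent multiplies the gap by at most $1-1/\kappa$ per query, in every norm.
The next theorem shows that this order cannot be improved, even for quadratics.
Here the space is finite-dimensional and is not enlarged.

\begin{theorem}\label{thm:tree}
For every $\kappa>21$ and $T\ge1$, there is a finite-dimensional normed space with the following property.
For every deterministic method making $T$ queries, some $L$-smooth, $\mu$-strongly convex quadratic with $L/\mu=\kappa$ satisfies
\[
f(\hat x)-f^*\ge\frac14\Big(1-\frac{21}{\kappa}\Big)^{2T}\big(f(0)-f^*\big)>0 .
\]
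\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The coordinates are the nodes of a tree, as in the space of \citet{james74}.
Each branch carries a tridiagonal form with Euclidean condition number of order $\kappa^2$, and the form is the identity off the branch.
Two branches never meet again after they separate.
As a result, any two of these forms are within a factor of order $\kappa$ of each other, and we take their maximum as the squared norm.
The oracle then reveals a branch one node at a time.
See Appendix~\ref{app:tree} for the complete proof.
\end{proof}

\begin{remark}
\citet{kl07} showed that conjugate gradients with a variable preconditioner can be as slow as steepest descent.
Theorem~\ref{thm:tree} covers all deterministic methods, with one norm that is known in advance.
\end{remark}

Table~\ref{tab} collects the rates of this section and the next.

\begin{table}[h]
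\centering
\caption{Error in units of $LR^2$, and queries per unit of $\log(1/\epsilon)$, for $2\le p\le\infty$. The classical guarantees hold on $\mathcal F_L$ and are stated for fixed $p$. Here $\ell=\min\{p,\log m\}$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Classical guarantee}&\multicolumn{2}{c}{This work, on $\mathcal Q_L$}\\
Norm&Error&Queries&Error&Queries\\
\midrule
$\ell_p^d$&$\mathcal O(T^{-1-2/p})$&$\mathcal O(\kappa^{p/(p+2)})$&$\mathcal O(T^{-2})$&$\mathcal O(\sqrt\kappa)$\\
$S_p^m$&$\mathcal O(T^{-1-2/p})$&$\mathcal O(\kappa^{p/(p+2)})$&$\mathcal O(\ell^2T^{-2})$&$\mathcal O(\ell\sqrt\kappa)$\\
Worst norm&$\mathcal O(T^{-1})$&$\mathcal O(\kappa)$&$\Theta(T^{-1})$&$\Theta(\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for Convex Functions}\label{sec:cvx}

Theorem~\ref{thm:method}(a) and Proposition~\ref{prop:lp} give the following rates.

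\begin{corollary}\label{cor:cvx}
Let $2\le p\le\infty$, $f\in\mathcal M_L$ and $\|x^*\|\le R$.
After $T$ queries, the error is $\mathcal O(LR^2/T^2)$ in $\ell_p^d$ and $\mathcal O(\min\{p,\log m\}^2LR^2/T^2)$ in $S_p^m$.
\end{corollary}

The slow rates of \citet{gn15} thus depend on Hessians that have no common majorant of comparable norm.

\subsection{Gradient Norm Minimization}

Let $\mathcal G_T^{\rm gap}(E)$ and $\mathcal G_T^{\rm dist}(E)$ be the minimax values of $\|\nabla f(\hat x)\|_*$ on $\mathcal Q_L$, under the conditions $f(0)-f^*\le\Delta$ and $\|x^*\|\le R$, respectively.

\begin{theorem}\label{thm:grad}
For every finite-dimensional normed space $X$ and every $T\ge2$, with $K=K_T(X)$,
\begin{align*}
\frac{K\sqrt{L\Delta}}{\sqrt3\,T}\le\mathcal G_T^{\rm gap}\big(L_2(X)\big)\le\frac{\sqrt{10}\,K\sqrt{L\Delta}}{T},\qquad
\frac{K^2LR}{6\,T^2}\le\mathcal G_T^{\rm dist}\big(L_2(X)\big)\le\frac{720\,K^2LR}{T^2}.
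\end{align*}
The upper bounds also hold on $X$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $N\le T$ and $f(x_0)-f^*\le\Delta$.
Apply Lemma~\ref{lem:path} with $C=K$, $R=1$ and $\lambda=K/(2\sqrt{10L\Delta})$.
Define $x_k$ by $2\lambda Lr_k=v_k$, with $r_k$ from \eqref{eq:r}.
The inner products in \eqref{eq:path} and \eqref{eq:energy} then cancel.
Since $\nabla f$ is affine,
\[
N\|\nabla f(\bar x)\|_*=\Big\|\sum_{k=1}^Ng_k\Big\|_*\le10\lambda L\Delta+\frac{K^2}{4\lambda}=K\sqrt{10L\Delta}.
\]
Taking $N=T$ gives the first upper bound.
For the second, let $N=\lfloor T/2\rfloor\ge T/3$.
Spend $N$ queries to reach $\Delta=640K^2LR^2/N^2$ by \eqref{eq:rate}, and $N$ more to reach $\|\nabla f\|_*\le80K^2LR/N^2$.
The lower bounds use the same instance as Theorem~\ref{thm:main}; see Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Logarithmic Factor in the $\ell_1$ Geometry}

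On $\mathcal F_L$, the norm of $\ell_1^d$ is much easier than that of $\ell_\infty^d$: the accelerated rate holds with a loss of only $\log d$ \citep{nesterov05}.
Restricting to quadratics removes the loss for $\ell_\infty^d$.
The next result, together with Theorem~\ref{thm:main}, shows that the loss remains on $L_2(\ell_1^d)$.

\begin{proposition}\label{prop:l1}
For $d\ge2$, we have $K_N(\ell_1^d)^2=\Theta(\min\{N,\log d\})$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
The martingale type~2 constant of $\ell_\infty^d$ is $\mathcal O(\sqrt{\log d})$ \citep{pisier16}, so Proposition~\ref{prop:basic} gives the upper bound.
For the lower bound, let $m=\min\{N,\lfloor\log_2d\rfloor\}$ and index $2^m$ coordinates by $w\in\{\pm1\}^m$.
With independent uniform signs $\varepsilon_k$, put
\[
d_k(w)=\varepsilon_kw_k\,\mathbf 1_{\{w_i=\varepsilon_i\text{ for all }i<k\}},\qquad k=1,\dots,m .
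\]
The coordinate $w=\varepsilon$ shows that $\|\sum d_k\|_\infty=m$.
Each coordinate of $\sum(c_k-c_{k-1})d_k$ equals either $c_m-c_0$ or $2c_{j-1}-c_j-c_0$ for some $j$.
Hence $Q_c(d)\le16\,\E\max_kc_k^2\le16(m+1)$, and $K_N^2\ge m/32$.
\end{proof}

\section{Conclusion and Future Directions}

We showed that one martingale inequality determines the complexity of minimizing convex quadratics on $L_2(X)$, for every norm and up to universal constants.
The inequality compares a sum of gradients with an accumulated gradient correction, and it yields momentum methods that need no inner product.
Acceleration then extends to all UMD norms, for every objective with a quadratic majorant.
It fails for certain tree norms, even on strongly convex quadratics.

Two directions remain open.
First, our results count oracle calls, and evaluating $v_k$ may be expensive.
An explicit Burkholder function for Schatten norms would be a step toward a practical method in the spectral norm.
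Second, our lower bounds concern deterministic methods, and the general one is proved on $L_2(X)$.
It would be interesting to treat randomized methods and to find the exact invariant for a fixed space $X$.

\newpage
\appendix
\section{Appendix}

The appendix completes the proofs in the order in which the results were stated.

\subsection{Proofs}

\subsubsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

(a) The integrand in \eqref{eq:Q} is homogeneous of degree two in $c$.
Multipliers therefore give the same functions $Q_c$ as finite measures $\nu$ on the unit sphere of $\R^{N+1}$ with $\int c_k^2\,d\nu\le1$ for all $k$.
These measures have mass at most $N+1$ and form a convex, weak-$*$ compact set.
Consider
\[
\Psi(d,\nu)=\E\Big\|\sum_kd_k\Big\|_*^2-K_N(X)^2\int\E\Big\|\sum_k(c_k-c_{k-1})d_k\Big\|_*^2\,d\nu(c).
\]
This function is affine and continuous in $\nu$.
It is concave-like in $d$: choosing between two difference sequences with an $\mathcal A_0$-measurable coin realizes any convex combination of $\Psi(d,\cdot)$ and $\Psi(d',\cdot)$.
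Under these conditions, the minimax theorem of \citet{fan53} gives $\min_\nu\sup_d\Psi=\sup_d\min_\nu\Psi$.
The right side is nonpositive by \eqref{eq:K}.
Hence one multiplier satisfies
\[
\E\Big\|\sum_kd_k\Big\|_*^2\le K_N(X)^2\,\E\,Q_c(d)
\]
for all difference sequences in $X^*$.
A difference sequence in $L_2(X)^*=L_2(X^*)$ is a difference sequence in $X^*$ at almost every point of $[0,1]$.
Integration gives the same inequality there.
In both spaces, \eqref{eq:star} follows by the Cauchy--Schwarz inequality.

\medskip\noindent
(b) Let
\[
\Phi(g)=R\Big\|\sum_kg_k\Big\|_*-\lambda Q_c(g)-\frac{C^2R^2}{4\lambda}.
\]
This function is continuous.
By \eqref{eq:star} and the arithmetic-geometric mean inequality, $\E\,\Phi(d)\le0$ for every difference sequence.
Define
\[
U_k(g_1,\dots,g_k)=\sup\ \E\,\Phi(g_1,\dots,g_k,d_{k+1},\dots,d_N),
\]
where the supremum is over difference sequences $(d_{k+1},\dots,d_N)$.
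Then $U_0\le0$ and $U_N=\Phi$.

Fix a history $h=(g_1,\dots,g_{k-1})$ with $U_{k-1}(h)<\infty$.
Let $\psi(g)$ be the supremum of $\sum_i\pi_iU_k(h,y_i)$ over all finite convex combinations $\sum_i\pi_iy_i=g$.
The function $\psi$ is concave.
Concatenating difference sequences shows that $\psi(0)\le U_{k-1}(h)$.
Moreover,
\[
\psi(g)\ge U_k(h,g)\ge\Phi(h,g,0,\dots,0),
\]
so $\psi$ is locally bounded below.
It is finite because $\psi(g)\le2\psi(0)-\psi(-g)$.
Thus $\psi$ is continuous and has a supergradient at the origin, which we call $-v_k\in E^{**}=E$.
For every $g_k$,
\[
U_k(h,g_k)\le U_{k-1}(h)-\ip{g_k}{v_k}<\infty .
\]
By induction, $\Phi(g)\le-\sum_k\ip{g_k}{v_k}$, which is \eqref{eq:path}.

\subsubsection{Proof of the Energy Inequality in Theorem~\ref{thm:method}}\label{app:energy}

For $k=1,\dots,N$, convexity gives
\[
D_k:=e_{k-1}-e_k+\ip{g_k}{x_k-x_{k-1}}\ge0 .
\]

\noindent(a) Let $k\ge2$.
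Bound $f(x_{k-1}+h)$ from below by the tangent plane at $x_k$, and from above by \eqref{eq:major} at $x_{k-1}$.
This gives $\ip{g_k-g_{k-1}}{h}\le D_k+\frac12|Ah|^2$ for every $h$.
Optimizing the scale of $h$ yields
\[
|\ip{g_k-g_{k-1}}{h}|\le\sqrt{2D_k}\,|Ah| .
\]
By the Riesz representation theorem, $g_{k-1}-g_k=A^*z_k$ for some $z_k$ with $|z_k|^2\le2D_k$.
Therefore
\[
Q_c(g)\le L\,\E_\varepsilon\Big|\sum_j\varepsilon_jz_{2j}\Big|^2=L\sum_j|z_{2j}|^2\le2L\sum_{k=1}^ND_k\le2Le_0+2L\sum_{k=1}^N\ip{g_k}{x_k-x_{k-1}},
\]
which implies \eqref{eq:energy}.

\medskip\noindent
(b) Write $\nabla f(x)=H(x-x^*)$, where $H$ is symmetric and positive semidefinite with $\|H\|\le L$.
The Cauchy--Schwarz inequality for $H$ gives $\|Hy\|_*^2\le L\ip{Hy}{y}$.
Put
\[
b_k=c_k-c_{k-1},\qquad s_k=c_k-c_0,\qquad y=\sum_{k=1}^Nb_k(x_k-x^*),
\]
so that $Q_c(g)=\E\|Hy\|_*^2$.
We have $\ip{g_k}{x_l-x^*}=2e_k+\ip{g_k}{x_l-x_k}$ and $b_k^2+2b_k\sum_{l<k}b_l=s_k^2-s_{k-1}^2$.
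Using the symmetry of $H$ to keep only the terms with $l\le k$, we obtain
\[
\ip{Hy}{y}=2\sum_{k=1}^N(s_k^2-s_{k-1}^2)e_k+2\sum_{k=1}^N\sum_{l=1}^{k-1}b_kb_l\ip{g_k}{x_l-x_k}.
\]
Take expectations and add the nonnegative quantity $2\sum_{k=1}^N(5-\sigma_{k-1})D_k$.
The inner products combine into $2\sum_k\ip{g_k}{r_k}$.
Since $\sigma_0=0$, the remaining terms telescope:
\[
2\sum_{k=1}^N(\sigma_k-\sigma_{k-1})e_k+2\sum_{k=1}^N(5-\sigma_{k-1})(e_{k-1}-e_k)=10e_0-2(5-\sigma_N)e_N\le10e_0 .
\]
Multiplying by $L$ proves \eqref{eq:energy}.

\subsubsection{Proof of the Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:grad}}\label{app:lower}

Let $d_1,\dots,d_T$ be a difference sequence in $X^*$ with
\[
\sup_c\E\,Q_c(d)=1,\qquad\E\Big\|\sum_id_i\Big\|_*^2=C^2>0 .
\]
It suffices to prove the bounds with $C$ in place of $K_T(X)$.
By duality, there is an $X$-valued random vector $\xi$ with $\E\|\xi\|^2=1$ and $\sum_i\E\ip{d_i}{\xi}=C$.

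\paragraph{Step 1: a random shift.}
Put $M=2T$ and $n=3T-1$.
Let $s$ be uniform on the $n$ integers $1-T,\dots,2T-1$, independently of everything else.
Set $d_i=0$ for $i\notin\{1,\dots,T\}$, $\mathcal A_i=\mathcal A_0$ for $i<0$, and $\mathcal A_i=\mathcal A_T$ for $i>T$.
Define $a_k=d_{k-s}$, and let $\mathcal B_k$ be generated by the events $\{s=j\}\cap S$ with $S\in\mathcal A_{k-j}$.
Then $(a_k)$ is a difference sequence for the filtration $(\mathcal B_k)$.

For $1\le k\le M$, the index $k-s$ takes each value in $\{1,\dots,T\}$ with probability $1/n$.
Hence
\begin{align}\label{eq:corr}
\E\ip{a_k}{\xi}=C/n,\qquad1\le k\le M .
\end{align}
Let $\gamma\in\R^M$ be a Euclidean unit vector, extended by zero to all integers.
Since $\E\gamma_{i+s}^2\le1/n$, the random vector $(\sqrt n\,\gamma_{i+s})_{i=0}^T$ is a multiplier.
Conditioning on $\mathcal B_M$ gives
\begin{align}\label{eq:bessel}
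\E\Big\|\sum_{k=1}^M(\gamma_k-\gamma_{k-1})a_k\Big\|_*^2
\le\E\Big\|\sum_{k\in\mathbb Z}(\gamma_k-\gamma_{k-1})a_k\Big\|_*^2
=\E\Big\|\sum_{i=1}^T(\gamma_{i+s}-\gamma_{i+s-1})d_i\Big\|_*^2\le\frac1n .
\end{align}

\paragraph{Step 2: the quadratic.}
A \emph{realization} assigns to the atoms of $\mathcal B_0,\dots,\mathcal B_M$ the cells of nested partitions of $[0,1]$, preserving inclusions and probabilities.
It turns $\mathcal B_M$-measurable random vectors into functions on $[0,1]$.
This step applies to every realization.

For $x\in L_2(X)$, let $t_k(x)=\int_0^1\ip{a_k}{x}$ for $1\le k\le M$.
Put $t_{M+1}=0$ and $z_k=t_k-t_{k+1}$.
With $b=RC/(Mn)$, define
\[
f(x)=\frac{Ln}{2}\sum_{k=1}^M\big(z_k(x)-b\big)^2
=Ln\Big(\frac12\sum_{k=1}^Mz_k(x)^2-b\,t_1(x)+\frac{Mb^2}{2}\Big).
\]
By \eqref{eq:bessel}, we have $\sum_kz_k(x)^2\le\|x\|^2/n$, so $f\in\mathcal Q_L$.
The point
\[
x^*=\frac RM\sum_{j=1}^M\E[\xi\mid\mathcal B_j]
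\]
has norm at most $R$.
By \eqref{eq:corr}, it satisfies $t_k(x^*)=b(M+1-k)$.
Thus $x^*$ is a minimizer and $f^*=0$.

Suppose now that $t_k(\hat x)=0$ for all $k>T$.
Then $z_k(\hat x)=0$ for $T<k\le M$, and
\[
f(\hat x)-f^*\ge\frac{LnTb^2}{2}=\frac{C^2LR^2}{8Tn}\ge\frac{C^2LR^2}{24T^2}.
\]
The vector $\bar\xi=\E[\xi\mid\mathcal B_M]$ has norm at most one, with $z_k(\bar\xi)=0$ for $k<M$ and $z_M(\bar\xi)=C/n$.
Therefore
\[
\|\nabla f(\hat x)\|_*\ge|\ip{\nabla f(\hat x)}{\bar\xi}|=LbC\ge\frac{C^2LR}{6T^2}.
\]
If instead we choose $R$ so that $f(0)-f^*=LnMb^2/2$ equals $\Delta$, then
\[
(LbC)^2=\frac{2C^2L\Delta}{nM}\ge\frac{C^2L\Delta}{3T^2}.
\]
These are the three claimed bounds.

\paragraph{Step 3: a resisting oracle.}
It remains to choose a realization with $t_k(\hat x)=0$ for $k>T$.
We use the convexity theorem of \citet{lyapunov40}: the range of a nonatomic measure with values in a finite-dimensional space is convex.
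It has the following consequence.
Given a measurable set, finitely many integrable $X$-valued functions, and prescribed proportions, we can partition the set so that its measure and all the integrals are divided in these proportions.

Let $x_1,\dots,x_T$ be the queries, and put $x_{T+1}=\hat x$.
Realize $\mathcal B_0$ arbitrarily.
For $k=1,\dots,M$, once the points $x_i$ with $i\le\min\{k,T+1\}$ are known, split the cells of $\mathcal B_{k-1}$ so that
\[
\E[x_i\mid\mathcal B_k]=\E[x_i\mid\mathcal B_{k-1}]\qquad\text{for all these }i .
\]
Since $a_k$ is $\mathcal B_k$-measurable and $\E[a_k\mid\mathcal B_{k-1}]=0$, this gives $t_k(x_i)=0$ whenever $k\ge i$.
By the second formula for $f$, the value $f(x_i)$ and the gradient $\nabla f(x_i)$ involve only $a_1,\dots,a_i$.
The oracle can therefore answer the $i$th query as soon as $\mathcal B_i$ is realized, and its answers agree with the final function.
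Taking $i=T+1$ completes the proof.

\subsubsection{Proof of Proposition~\ref{prop:lp}}\label{app:lp}

Let $q\in[1,2]$ be conjugate to $p$, and put $\delta_j=d_{2j-1}-d_{2j}$.
The symbol $\lesssim$ hides universal constants.

We begin with real-valued sequences.
\citet{ds95} proved that every sequence $(\delta_j)$ adapted to a filtration $(\mathcal C_j)$ satisfies
\[
\Big\|\Big(\sum_j\E[\delta_j\mid\mathcal C_{j-1}]^2\Big)^{1/2}\Big\|_{L_q}\le2\,\Big\|\Big(\sum_j\delta_j^2\Big)^{1/2}\Big\|_{L_q},\qquad1\le q\le2 .
\]
We take $\mathcal C_j=\mathcal A_{\min\{2j+1,N\}}$, so that $\E[\delta_j\mid\mathcal C_{j-1}]=d_{2j-1}$.
We also have $\sum_kd_k^2\le3\sum_jd_{2j-1}^2+2\sum_j\delta_j^2$.
Hence
\[
\E\Big|\sum_kd_k\Big|^q\lesssim\E\Big(\sum_kd_k^2\Big)^{q/2}\lesssim\E\Big(\sum_j\delta_j^2\Big)^{q/2}\lesssim\E\Big|\sum_j\varepsilon_j\delta_j\Big|^q .
\]
The first step is the inequality of \citet{bdg72}, and the last is Khintchine's inequality.
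Both have uniform constants for $1\le q\le2$.
For sequences in $\ell_q^d$, we sum over the coordinates and use $1\le q\le2$ to obtain
\[
\E\Big\|\sum_kd_k\Big\|_q\lesssim\Big(\E\Big\|\sum_j\varepsilon_j\delta_j\Big\|_q^2\Big)^{1/2}.
\]
Thus $\beta(\ell_p^d)=\mathcal O(1)$.

For Schatten norms with $p<\infty$, we use the following bound of \citet{randri02}.
For every difference sequence in $S_q$ and all signs $\theta_k$,
\[
\Big(\E\Big\|\sum_kd_k\Big\|_{S_q}^q\Big)^{1/q}\lesssim p\,\Big(\E\Big\|\sum_k\theta_kd_k\Big\|_{S_q}^q\Big)^{1/q}.
\]
Taking $\theta_{2j-1}=-\theta_{2j}=\varepsilon_j$ and averaging gives $\beta(S_p^m)\lesssim p$.
If $p>p_0=\max\{2,\log m\}$, the norms of $S_p^m$ and $S_{p_0}^m$ differ by a factor of at most $m^{1/p_0}\le e$.
In that case, $\beta(S_p^m)\lesssim p_0$.

\subsubsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

We use the same symbol for a quadratic form and its symmetric matrix.

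\paragraph{Step 1: the form on one branch.}
Put $\Lambda=\kappa/21>1$ and $M=T+1$.
Define $\rho\in(0,1)$ by $\Lambda(1-\rho)=\sqrt\rho$.
Then $\rho\ge1-1/\Lambda$ and $\sqrt\rho\ge\frac12$.
For $t\in\R^M$, let
\[
J(t)=\sum_{k=1}^{M-1}(t_k-t_{k+1})^2,\qquad A(t)=\Lambda J(t)+\frac{|t|^2}{\Lambda}+\sqrt\rho\,t_M^2 .
\]
For every index $j$,
\begin{align}\label{eq:sob}
t_j^2\le t_M^2+\sum_{k=1}^{M-1}|t_k^2-t_{k+1}^2|\le t_M^2+2\sqrt{J(t)}\,|t|\le2A(t).
\end{align}
A direct calculation shows that $t_k^*=\rho^{k-1}$ solves $At^*=(\alpha,0,\dots,0)$, where $\alpha=\sqrt\rho+1/\Lambda\le2$.

\paragraph{Step 2: the norm.}
Take a rooted tree of depth $M$ in which every internal node has $B$ children, with $B$ chosen below.
Let $X$ have one coordinate for each node other than the root.
For a branch $b$, let $x_b\in\R^M$ be the restriction of $x$ to $b$, and put
\[
H_b(x)=A(x_b)+\sum_{w\notin b}x_w^2,\qquad\|x\|^2=\max_bH_b(x).
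\]
Since $|x|^2\le\Lambda H_b(x)$, this defines a norm.

Let two different branches $b,b'$ share exactly their first $j$ non-root nodes, and write $t=x_b$.
The later nodes of $b'$ do not lie on $b$.
With $t_0=0$, inequality \eqref{eq:sob} gives
\[
J(x_{b'})\le J(t)+2t_j^2+4\sum_{w\notin b}x_w^2\le5H_b(x).
\]
Hence $H_{b'}(x)\le2|x|^2+\Lambda J(x_{b'})\le7\Lambda H_b(x)$.
We conclude that
\[
\frac{\|x\|^2}{7\Lambda}\le H_b(x)\le\|x\|^2\qquad\text{for every branch }b .
\]
If a symmetric matrix $H$ is within $1/(2\Lambda)$ of some $H_b$ in the Euclidean operator norm, then $\frac12H_b\preceq H\preceq\frac32H_b$.
A quadratic with Hessian $H$ is then $L$-smooth and $\mu$-strongly convex with $L=3/2$ and $\mu=1/(14\Lambda)$.
The ratio of these constants is $21\Lambda=\kappa$.

\paragraph{Step 3: a resisting oracle.}
Let $x_1,\dots,x_T$ be the queries, and put $x_M=\hat x$.
We select a branch $b=(w_1,\dots,w_M)$ and orthonormal vectors $y_1,\dots,y_M$ as follows, starting from the root $w_0$.

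Once $x_k$ is known, let $P$ be the orthogonal projection onto the span of $x_1,\dots,x_k,y_1,\dots,y_{k-1}$.
Its trace is at most $2M$.
Hence some child $w_k$ of $w_{k-1}$ has a coordinate vector $\mathbf e_{w_k}$ with $|P\mathbf e_{w_k}|^2\le2M/B$.
Let $y_k$ be the normalization of $\mathbf e_{w_k}-P\mathbf e_{w_k}$.
With $V=[y_1,\dots,y_M]$, define
\[
H=I+V(A-I)V^\top,\qquad f(x)=\tfrac12\ip{Hx}{x}-\alpha\ip{y_1}{x}.
\]
As $B\to\infty$, we have $|y_k-\mathbf e_{w_k}|\to0$ uniformly over all methods.
We can therefore fix $B$, depending only on $\kappa$ and $T$, so that $H$ is within $1/(2\Lambda)$ of $H_b$.
By Step~2, $f$ has the required constants.

We have $\ip{y_l}{x_k}=0$ for $l\ge k$, and $A$ is tridiagonal.
Thus $f(x_k)$ and $\nabla f(x_k)$ involve only $y_1,\dots,y_k$, and the oracle can answer consistently.
The minimizer is $x^*=Vt^*$, and $f(0)-f^*=\alpha/2\in(0,1]$.
The last coordinate of $V^\top\hat x$ is zero, so \eqref{eq:sob} yields
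\[
f(\hat x)-f^*\ge\frac12A\big(V^\top\hat x-t^*\big)\ge\frac14(t_M^*)^2=\frac14\rho^{2T}\ge\frac14\Big(1-\frac{21}{\kappa}\Big)^{2T}\big(f(0)-f^*\big).
\]
This completes the proof.

\end{document}
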